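# A Fourth-Root Law for Switching Latent Order Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent order bandit, the agent knows $m$ possible rankings of the arms, but neither the user's ranking nor their rating scale. The regret upper bound given with this model depends only on which arms come first in some ranking. We ask what the rest of a ranking is worth when the user can change state: how many arms must be watched to notice that the current favourite has been overtaken? For a fixed margin between the two best arms, we show that a covering linear program gives the answer for every family of orders. The answer is usually small. Take any $m$ total orders, $T$ rounds, fewer than $S$ changes of state, and rating scales that drift arbitrarily subject to a margin $\Delta$. If no arm is best in more than a $1/\sqrt m$ fraction of the rounds, the leading term of the regret is $O((m/\Delta)^{1/4}\sqrt{ST})$, where existing algorithms guarantee $\tilde O(\sqrt{mST})$. We extend this bound to partial orders and to unevenly popular arms, and prove that it is optimal up to an absolute constant at long horizons.

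## 1 Introduction

A recommender that has found a user's favourite genre cannot stop exploring, because tastes change. The ratings of the old favourite may stay the same while another genre rises above it. With $k$ arms and $S$ periods of constant best arm, guarding against this costs regret of order $\sqrt{kST}$, up to logarithms (Auer et al., 2002; Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). The $\sqrt T$ cost remains even when all gaps are large (Garivier and Moulines, 2011).

Prior knowledge of user types should help. Non-stationary latent bandits supply it through a reward model for each type (Hong et al., 2020). The *latent order bandits* (LOB) of Carlsson, Mwai and Johansson (2026) assume much less: each of $m$ states specifies only an order of the mean rewards. Their analysis is stationary, and their upper bound depends on the orders only through the set of possible best arms. Running a switching algorithm on that set gives $\tilde O(\sqrt{\min(k,m)ST})$, which is the best guarantee we know of for changing states.

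Orders do restrict how a change can be hidden. If the favourite keeps its mean, every arm that the new state ranks above it must rise at least to that mean. One arm can therefore give warning of many states. How many arms must be watched, and is there a saving for *every* family of rankings?

**Contributions.** (i) We define the *watch number* of an arm, a fractional covering number, and derive from it a regret lower bound for every family of orders (Section 2). (ii) We give an algorithm, **lobWatch**, whose leading term matches this bound at fixed margin, with no logarithmic loss. It allows the rating scale to change in every round and does not need to know $S$ (Section 3.1). (iii) Our main result is the optimal regret over all families of $m$ orders of width at most $w$, when no arm is best in more than a fraction $\rho$ of the rounds. At long horizons it is

$$\Theta\Big(\sqrt{\min\{m,\ \sqrt{mw/\Delta}+mw\rho\}\cdot ST}\Big),$$

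with absolute constants (Section 3.2). (iv) We work out examples. In one, playing an arm that is never optimal reduces the regret by a factor of order $\sqrt m$ (Section 4).

## 2 Switching latent order bandits

The agent knows a family $\mathcal O=(O_s)_{s\in[m]}$ of strict partial orders on the arms $[k]$. We write $b\prec_s a$ if state $s$ prefers $b$ to $a$. As in the regret theorem of Carlsson et al., each state has a unique top arm $a_s^*$, preferred to all others. Let $\mathcal A_0$ be the set of top arms, and assume $q=|\mathcal A_0|\ge2$. The *width* of an order is the largest size of a set of pairwise incomparable arms, so total orders have width one.

**Instances.** Fix a horizon $T\ge2$ and a known margin $\Delta\in(0,1/4]$. A pair $(s,\mu)$ with $\mu\in[0,1]^k$ is *admissible* if

$$\mu(b)\ge\mu(a)\ \text{ whenever } b\prec_s a,\qquad \mu(a_s^*)\ge\mu(a)+\Delta\ \text{ for all } a\ne a_s^*.$$

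An instance is a sequence $(s_t,\mu_t)_{t\le T}$ of admissible pairs, fixed in advance. It has at most $S$ *segments*, the maximal intervals on which $s_t$ is constant. Within a segment the means may change freely among admissible vectors.

In round $t$ the agent plays an arm $A_t$ and observes an independent Bernoulli reward with mean $\mu_t(A_t)$. Other rewards in $[0,1]$ reduce to this case by random rounding. With $a_t^*=a^*_{s_t}$, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mu_t(a_t^*)-\mu_t(A_t)\big).$$

We allow ties below the top. Our lower bounds also hold without ties, by continuity under an arbitrarily small admissible perturbation of the means.

**Populations.** A *population* is a distribution over instances, such as the users of a service, and its regret is the average regret of its instances. The *popularity* of arm $a$ is

$$\pi(a)=\tfrac1T\,\mathbb E\,|\{t:a_t^*=a\}|.$$

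Let $\mathcal R_\rho(\mathcal O)$ be the infimum over policies of the largest regret over populations with $\max_a\pi(a)\le\rho$, or zero if there are none. Then $\mathcal R_1(\mathcal O)$ is the usual minimax regret.

### 2.1 Watch numbers: The cost of noticing a hidden switch

Let $U_s(a)=\{b:b\prec_s a\}$, and let $V_s(a)=U_s(a)\setminus\{a_s^*\}$ be the arms strictly between $a$ and the top. Write $x(B)=\sum_{b\in B}x_b$. For $a\in\mathcal A_0$ and $\eta\in(0,1]$, define the *watch number*

$$\kappa_\eta(a)=\min\Big\{\|x\|_1:\ x\in\mathbb R_{\ge0}^k,\ \ x_{a_s^*}+\eta\,x(V_s(a))\ge1\ \text{ for all } s \text{ with } a_s^*\neq a\Big\}.\tag{1}$$

Here $x_b$ is the rate at which $b$ is checked while $a$ is believed best. We use $\eta=1$ and $\eta=\Delta$. The discount $\Delta$ reflects that an intermediate arm may rise by only $\Delta$, however large the regret of $a$ becomes.

Putting unit weight on the other top arms, or rescaling a solution, shows that

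$$1\le\kappa_1(a)\le\kappa_\Delta(a)\le\min\{q-1,\ \kappa_1(a)/\Delta\}.\tag{2}$$

Set $\kappa_\eta=\max_{a\in\mathcal A_0}\kappa_\eta(a)$. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *For every family $\mathcal O$ and every $S\ge3$,*

$$\mathcal R_1(\mathcal O)\ge c\min\big\{T,\ \sqrt{\kappa_1ST}+qS\big\}.$$

The proof, in Appendix C, draws the new state from a dual solution of (1), so that no single arm is likely to reveal the switch.

## 3 Algorithm

### 3.1 A latent order bandit algorithm with random challenges

Since the scale drifts, rewards from different rounds cannot be compared directly. A *comparison* of $a$ with $b$ is instead a single round in which a fair coin decides which of the two is played. Set $Y=1$ if $b$ is played and pays $1$, or if $a$ is played and pays $0$. Otherwise set $Y=-1$. In round $t$ we then have $\mathbb EY=\mu_t(b)-\mu_t(a)$.

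> **Algorithm 1: lobWatch.** Input: $\mathcal O$, $\Delta$, $T$ and a parameter $K>0$.
>
> Set $n=\lceil 8\Delta^{-2}\log T\rceil$. For each $a\in\mathcal A_0$, let $x^a$ solve (1) with $\eta=\Delta$. Run epochs $j=1,2,\dots$ until round $T$, with $\gamma_j=\min\{\sqrt{j/(KT)},\,1/(2qn)\}$.
>
> 1. **Select.** Start with any $a\in\mathcal A_0$. For each other $b\in\mathcal A_0$ in turn, hold a *match* of $n$ comparisons of $a$ with $b$. Replace $a$ by $b$ if the sum of the $Y$'s is positive. The final $a$ is the *incumbent*.
> 2. **Idle.** Play $a$ once. Choose at most one challenger, taking $b$ with probability $\gamma_jx^a_b$. If none is chosen, repeat this step.
> 3. **Challenge.** Compare $a$ with $b$ repeatedly, keeping the running sum of $Y+\Delta/2$. As soon as a comparison leaves this sum at most $0$, return to step 2. If it stays positive for $n$ comparisons, the challenge *succeeds* and the epoch ends.

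The bonus $\Delta/2$ lets a challenger succeed when it merely ties with the incumbent. By the margin condition, a tie already shows that the incumbent is not best.

**Theorem 2.** *On any instance, let $\bar\kappa=\frac1T\sum_t\kappa_\Delta(a_t^*)$. Then lobWatch satisfies*

$$\mathrm{Reg}(T)\le\Big(34+\frac{2\bar\kappa}{K}\Big)\sqrt{KST}+100\,qnS.$$

*Proof sketch.* A challenge to the best arm costs at most one unit of expected regret, whatever the gaps. Against a wrong incumbent, a counting lemma bounds the total drift of a challenger by its success probabilities, summed over starting times. Constraint (1) then shows that the epoch ends after regret of order $1/\gamma_j$. The expected number of epochs is at most $S+1$. ∎

The full proof is in Appendix A. Taking $K=\kappa_\Delta$ and using (2) gives, for every family and $S\ge3$,

$$c\min\{T,\sqrt{\kappa_1ST}+qS\}\ \le\ \mathcal R_1(\mathcal O)\ \le\ C\min\Big\{T,\sqrt{\frac{\kappa_1ST}{\Delta}}+\frac{qS\log T}{\Delta^2}\Big\}.$$

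At fixed margin, this determines the minimax regret at all horizons, up to the logarithm in the additive term.

### 3.2 The fourth-root law

A single arm can have watch number $m-1$, for example if it comes second in every other state and the top arms are distinct. But an order has few positions near its top, so few arms can be this hard to watch.

**Proposition 1.** *Let $\mathcal O$ have at most $m$ orders, each of width at most $w$. For every distribution $\pi$ on $\mathcal A_0$ with $\max_a\pi(a)\le\rho$,*

$$\sum_a\pi(a)\kappa_\Delta(a)\le\sqrt{2mw/\Delta}+mw\rho.$$

The proof is in Appendix B. Both terms turn out to be necessary in the regret.

**Theorem 3.** *Let $m\ge4$, $1\le w\le m$, $4/m\le\rho\le1$ and $S\ge4$. Put*

$$K^*=\min\{m,\ \sqrt{mw/\Delta}+mw\rho\}.$$

*(a) Every family of at most $m$ orders of width at most $w$, on any number of arms, satisfies*

$$\mathcal R_\rho(\mathcal O)\le C\big(\sqrt{K^*ST}+mS\Delta^{-2}\log T\big).$$

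*(b) Some such family, on at most $m$ arms, satisfies $\mathcal R_\rho(\mathcal O)\ge c\sqrt{K^*ST}$ whenever $T\ge m^{3/2}S$.*

Part (a) is proved in Appendix B and part (b) in Appendix C. The two match once $T/\log^2T\ge m^2S/\Delta^4$. For total orders with $\rho\le m^{-1/2}$ and $\Delta\ge1/m$, the rate is

$$\Theta\big((m/\Delta)^{1/4}\sqrt{ST}\big).$$

There is also a version for individual instances. Apply Proposition 1 to the uniform distribution on the $i$ arms with the largest watch numbers. The $i$-th largest is then at most $\sqrt{2mw/\Delta}+mw/i$. For total orders, it follows that fewer than $\sqrt m$ arms have $\kappa_\Delta(a)>2\sqrt{m/\Delta}$. Theorem 2 gives the fourth-root leading term on every instance whose best arms avoid this set.

### 3.3 Time complexity of lobWatch

The algorithm solves $q$ linear programs in advance, each with $k$ variables and at most $m$ covering constraints. After that, a round requires only sampling from a precomputed distribution or updating a running sum.

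## 4 Examples

**Top arms alone give no saving.** Suppose each order says only that its top arm beats the rest. Then every $V_s(a)$ is empty and $\kappa_1(a)=q-1$, so Theorem 1 gives $\Omega(\sqrt{qST})$ for $T\ge qS$. By symmetry, Lemma 3 in Appendix C gives the same bound when all top arms are equally popular. The saving in Theorem 3 therefore requires relations below the top.

**Arms that are never optimal can be worth playing.** Take top arms $a_1,\dots,a_m$ and one further arm $z$. Let the first total order begin $a_1,z$, and let the $i$-th begin $a_i,z,a_1$ for $i\ge2$. Weight $1/\Delta$ on $z$ satisfies (1) for every incumbent, so the leading term of the regret is $O(\sqrt{ST/\Delta})$.

A policy confined to $\mathcal A_0$, as lobUCB of Carlsson et al. is, faces the same family with $z$ deleted. There $\kappa_1(a_1)=m-1$, so its worst-case regret is $\Omega(\sqrt{mST})$ for $T\ge mS$.

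**Random orders need no popularity condition.** Draw $m$ independent uniform total orders and set $r=\sqrt{m/\Delta}$. For a top arm $a$, give every arm weight $r/k$. Add unit weight to $a_s^*$ for each state with $1\le|U_s(a)|<k/(r\Delta)$. The result satisfies (1) with $\eta=\Delta$.

Condition on one order, with top $a$. Each other state needs an addition independently, with probability at most $1/(r\Delta)$, so the expected number of additions is at most $r$. A Chernoff bound and a union bound give $\kappa_\Delta\le3r$ with probability at least $1-me^{-r/3}$. The fourth-root upper bound then holds on all instances.

## 5 Discussion

Known rankings reduce the effective number of arms in a switching bandit from $m$ to about $\sqrt m$, at fixed margin and when no arm is too popular. This needs no relation between the rankings and no stability of the rating scale.

The closest bandit models are non-stationary latent bandits (Hong et al., 2020), where the state determines the means, and unimodal bandits (Combes and Proutiere, 2014), where a given graph says which arms to check. Allesiardo et al. (2016) study drifting means with switches of the best arm, without order information. Levy et al. (2026) exploit a different structure, in which classes of arms change at different rates.

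Several of our tools are borrowed. Random checks at a rate that grows with the number of restarts come from Auer et al. (2019). A challenge is a truncated one-sided sequential test in the manner of Page (1954). Lemma 1 is a variant of Riesz's (1945) counting argument for the maximal ergodic theorem. Lemma 3 adapts the hidden-interval argument of Garivier and Moulines (2011).

The square root in Proposition 1 has a precedent in nearest neighbour search. With one total order per arm and $\eta=1$, the integer version of (1) is the least out-degree of $a$ in a *navigable graph*. Diwan et al. (2024) bounded the average of this degree by $O(\sqrt{m\log m})$. Conway et al. (2025) improved it to $O(\sqrt m)$, and Waizer and Danieli (2026) give matching examples through the Zarankiewicz problem. That special case of Proposition 1 is thus known, and our proof is a weighted fractional form of the construction of Diwan et al. The set system in Appendix C.3 follows Füredi's (1996) quotient construction. To our knowledge, the connection to regret is new, as is the sharp dependence on margin, width and popularity.

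**Limitations.** The margin must be known, and the instance cannot react to the agent. For an individual family, the leading terms of Theorems 1 and 2 can differ by a factor of order $\Delta^{-1/2}$. The dependence on $\Delta$ is shown to be sharp only for the worst family. We do not claim that the factor $\Delta^{-2}\log T$ in the additive term is optimal, and we report no experiments.

## References

- Y. Abbasi-Yadkori, A. György, N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.
- R. Allesiardo, R. Féraud, O.-A. Maillard. Random shuffling and resets for the non-stationary stochastic bandit problem. arXiv:1609.02139, 2016.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
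- E. Carlsson, N. Mwai, F. D. Johansson. Latent order bandits. arXiv:2605.07304, 2026.
- R. Combes, A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.
- A. Conway et al. Efficiently constructing sparse navigable graphs. arXiv:2507.13296, 2025.
- H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. arXiv:2405.18680, 2024.
- Z. Füredi. New asymptotics for bipartite Turán numbers. *J. Combin. Theory A*, 1996.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- J. Hong et al. Non-stationary latent bandits. arXiv:2012.00386, 2020.
- O. Levy, N. Touitou, A. Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460, 2026.
- E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
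- F. Riesz. Sur la théorie ergodique. *Comment. Math. Helv.*, 1945.
- J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- T. Waizer, Y. Danieli. The price of almost navigability. arXiv:2609.02498, 2026.

## A Proof of the regret bound for lobWatch

For an incumbent $a$, write

$$d_t(b)=\mu_t(b)-\mu_t(a)+\Delta/2$$

for the expected increment in round $t$ of a challenge by $b$. A challenge is *launched* in the idle round in which its challenger is chosen. By (2), an idle round launches one with probability at most $\gamma_jq\le1/(2n)$.

**Lemma 1.** *Let $X_1,\dots,X_N\le2$ be real numbers. Call an integer $u$ with $0\le u\le N-n$ good if $X_{u+1}+\dots+X_{u+i}>0$ for all $1\le i\le n$. Then*

$$\sum_{t=1}^N X_t\le2\,|\{\text{good }u\}|+2n.$$

*Proof.* Start at $u=0$ and move as follows while $u\le N-n$. If $u$ is good, advance by one, passing a term that is at most $2$. Otherwise advance by some $i\le n$ whose partial sum is at most $0$. At the end fewer than $n$ terms remain, each at most $2$. ∎

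**Lemma 2.** *Given the history at its launch, the expected sum of $-d_t(b)$ over the rounds of a challenge by $b$ is at most $1$. This remains true if the challenge is cut off at a fixed round.*

*Proof.* The running sum is nonnegative before each comparison and falls by at most $1$, so its final value is at least $-1$. The challenge has bounded length. By optional stopping, its expected final value equals the expected sum of $d_t(b)$. ∎

We now prove Theorem 2.

**How many epochs are there?** Let $J$ be the number of epochs begun. An *error* is a match lost by the best arm, or a successful challenge to the best arm, that lies entirely within one segment. Either requires a sum of $n$ independent variables, each with range $2$, to deviate from its mean by at least $n\Delta/2$ in a specified direction. By Hoeffding's inequality, this has conditional probability at most $e^{-n\Delta^2/8}\le1/T$. At most $T$ matches and challenges begin, so the expected number of errors is at most $1$.

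A completed epoch within one segment contains an error. At most $S-1$ epochs meet several segments, and at most one is unfinished. Hence $\mathbb EJ\le S+1\le2S$. By Jensen's inequality,

$$\mathbb E\gamma_J\le\sqrt{\frac{2S}{KT}},\qquad \mathbb E\sum_{j\le J}\frac1{\gamma_j}\le2\sqrt{2KST}+4qnS.\tag{3}$$

Selection takes at most $2qnS$ rounds in expectation. Rounds of challenges launched in an earlier segment number at most $nS$. We charge regret $1$ to each of these rounds and call all other rounds *regular*.

**Regular rounds with the right incumbent.** Idle rounds cost nothing. A comparison with $b$ has conditional expected regret $(\mu_t(a)-\mu_t(b))/2$. This is at most $-d_t(b)$, because $\mu_t(a)-\mu_t(b)\ge\Delta$.

By Lemma 2, cut off at the end of the segment, the total cost is at most the expected number of challenges launched against the best arm. Since $\gamma_j$ is nondecreasing, that number is at most

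$$\mathbb E\gamma_J\sum_t\kappa_\Delta(a_t^*)\le\sqrt2\,\frac{\bar\kappa}{K}\sqrt{KST}.\tag{4}$$

**Regular rounds with a wrong incumbent.** Fix an epoch $j$ and a segment $I$ with state $s$. Their common regular rounds, if there are any, form an interval $[t_0,t_1]$ that begins with an idle round. Condition on the history before $t_0$, and suppose the incumbent is $a\ne a_s^*$. Write $x=x^a$ and

$$g_t=\mu_t(a_s^*)-\mu_t(a)\in[\Delta,1].$$

Every $b\in V_s(a)$ has $d_t(b)\ge\Delta/2$. So for $t\in I$, constraint (1) gives

$$\sum_{b\in U_s(a)}x_bd_t(b)\ \ge\ x_{a_s^*}g_t+\frac\Delta2x(V_s(a))\ \ge\ \frac{g_t}2.\tag{5}$$

For $u\ge t_0$ with $u+n\in I$, let $p_u(b)$ be the probability that a challenge by $b$ launched in round $u$ succeeds, and put $h_u=\sum_bx_bp_u(b)$. For other $u$, put $h_u=0$. Under our conditioning the $h_u$ are deterministic, and $0\le h_u\le q$.

Fix $v\in I$ with $v\ge t_0$. Apply Lemma 1 to independent variables distributed as the increments of a challenge by $b$ in rounds $t_0+1,\dots,v$. Taking expectations,

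$$\sum_{t=t_0+1}^vd_t(b)\le2\sum_{u=t_0}^{v-n}p_u(b)+2n.$$

Multiply by $x_b$, sum over $b\in U_s(a)$ and use (5):

$$\sum_{t=t_0}^vg_t\le1+4qn+4\sum_{u=t_0}^vh_u.\tag{6}$$

This deterministic inequality holds for every $v$, so it also holds at the random round $v=t_1$.

We next bound $H=\mathbb E\sum_{u=t_0}^{t_1}h_u$. Let $P$ be the conditional probability that epoch $j$ ends through a challenge launched and completed in $I$. An idle round $u$ launches such a challenge with probability $\gamma_jh_u$, and the epoch ends at most once. The idle rounds therefore contribute exactly $P/\gamma_j$ to $H$.

Every other round of $[t_0,t_1]$ falls within $n$ rounds after a launch in $[t_0,t_1]$. These rounds contribute at most

$$\frac1{2n}\,\mathbb E\sum_{u=t_0}^{t_1}\sum_{i=1}^nh_{u+i}\le\frac{H+qn}2.$$

Thus $H\le2P/\gamma_j+qn$, and (6) yields

$$G:=\mathbb E\sum_{t=t_0}^{t_1}g_t\le\frac{8P}{\gamma_j}+9qn.$$

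An idle round has regret $g_t$. A comparison with $b$ has conditional expected regret

$$g_t+\frac\Delta4-\frac{d_t(b)}2\le\frac54g_t-\frac{d_t(b)}2.$$

The interval has expected length at most $G/\Delta$, so its expected number of launches is at most $G/(2n\Delta)\le G/2$. By Lemma 2, its regret is at most $\frac54G+\frac14G=\frac32G$.

Now remove the conditioning and sum over $I$ and $j$. For fixed $j$, the events defining $P$ for different segments are disjoint and imply $J\ge j$. At most $J+S$ pairs $(I,j)$ have a round in common. By (3), wrong incumbents cost at most

$$12\,\mathbb E\sum_{j\le J}\frac1{\gamma_j}+\frac{27}2qn\cdot3S\le34\sqrt{KST}+89\,qnS.\tag{7}$$

**Overall regret.** Adding (4), (7) and the charge $2qnS+nS$ for the rounds that are not regular proves Theorem 2. ∎

## B Proof of the upper bound in the fourth-root law

*Proof of Proposition 1.* For $r>0$ let $f(y)=\max\{0,1-r\Delta y\}$. Given $a$, start from $x=r\pi$. For each state with $a_s^*\ne a$, add $f(\pi(U_s(a)))$ to the coordinate $a_s^*$. For each such state,

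$$x_{a_s^*}+\Delta x(V_s(a))\ge f(\pi(U_s(a)))+r\Delta\,\pi(U_s(a))\ge1.$$

Hence $\kappa_\Delta(a)\le r+\sum_sf(\pi(U_s(a)))$.

Fix $s$. By Dilworth's theorem, a finite partial order of width at most $w$ can be partitioned into at most $w$ chains. Let $b_1\prec_sb_2\prec_s\cdots$ be one of these chains, and set $y_i=\pi(b_1)+\dots+\pi(b_i)$, with $y_0=0$. Then $\pi(U_s(b_i))\ge y_{i-1}$. Since $f$ is nonincreasing,

$$\begin{aligned}\sum_i\pi(b_i)f(\pi(U_s(b_i)))&\le\sum_i(y_i-y_{i-1})f(y_i)+\rho\sum_i\big(f(y_{i-1})-f(y_i)\big)\\&\le\int_0^\infty f(y)\,dy+\rho=\frac1{2r\Delta}+\rho.\end{aligned}$$

Summing over chains and states gives

$$\sum_a\pi(a)\kappa_\Delta(a)\le r+\frac{mw}{2r\Delta}+mw\rho.$$

Take $r=\sqrt{mw/(2\Delta)}$. ∎

*Proof of Theorem 3(a).* Run lobWatch with $K=\min\{m,\sqrt{2mw/\Delta}+mw\rho\}\le\sqrt2K^*$. The average of $\bar\kappa$ over a population is $\sum_a\pi(a)\kappa_\Delta(a)$, which is at most $K$ by Proposition 1 and (2). Averaging Theorem 2 gives regret at most $36\sqrt{KST}+100\,mnS$. ∎

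## C Proofs of the lower bounds

We use the chain rule for relative entropy, Pinsker's inequality, and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

### C.1 Hiding a switch

Write $\delta_\mu(b)=\max_a\mu(a)-\mu(b)$. For $K\ge1$, a *$K$-trap* consists of an admissible pair $(s,\mu)$ and a random admissible pair $(s',\lambda)$. All their means lie in $[1/4,3/4]$, and every arm $b$ satisfies

$$\mathbb E(\lambda(b)-\mu(b))^2\le\frac{\delta_\mu(b)}K,\qquad \delta_\mu(b)+\delta_\lambda(b)\ge\frac14\ \text{ surely}.\tag{8}$$

**Lemma 3.** *Let $S\ge3$ and $T\ge KS$, and fix a distribution over $K$-traps. There is a population on which every policy has regret at least $\sqrt{KST}/700$. Its popularity distribution is a mixture of the laws of $a_s^*$ and $a_{s'}^*$.*

*Proof.* First consider one trap and a period of $L\ge K$ rounds. Mark $N=\lfloor\sqrt{L/K}\rfloor$ disjoint blocks, each of $\ell=\lfloor L/N\rfloor$ consecutive rounds. Both $KN$ and $\ell$ are at least $\sqrt{KL}/2$.

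With probability $1/2$, use $(s,\mu)$ throughout the period. Otherwise, use one draw of $(s',\lambda)$ in a uniformly chosen block and $(s,\mu)$ elsewhere. Let $R_0$ and $R_1$ be a policy's expected regrets in the two cases, and let $\mathbb E_0$ refer to the first.

Fix the block $i$ and the vector $\lambda$, and let $N_{i,b}$ count the plays of $b$ in that block. Consider the history up to the end of block $i$. The relative entropy of its law in the first case with respect to its law in the second is at most

$$\frac{16}3\sum_b\mathbb E_0[N_{i,b}]\,(\lambda(b)-\mu(b))^2.$$

By (8), the average of this over $i$ and $\lambda$ is at most $16R_0/(3KN)$.

The sum of $\delta_\lambda(A_t)$ over block $i$ lies in $[0,\ell/2]$. By (8), its expectation under $\mathbb E_0$, averaged over $i$ and $\lambda$, is at least $\ell/4-R_0/N$. Pinsker's and Jensen's inequalities now give

$$R_1\ge\frac\ell4-\frac{R_0}N-\frac\ell2\sqrt{\frac{8R_0}{3KN}}.$$

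If $R_0\le\sqrt{KL}/100$, the right side is at least $\ell(\frac14-\frac1{50}-\frac18)\ge\sqrt{KL}/20$. So in all cases $(R_0+R_1)/2\ge\sqrt{KL}/200$.

Concatenate $M=\lfloor S/3\rfloor\ge S/5$ independent periods of length $L=\lfloor T/M\rfloor\ge K$, drawing a new trap for each. Fill any remaining rounds with the last $(s,\mu)$. This uses at most $3M\le S$ segments. The bound for one period applies conditionally on the past and on its trap, so the total regret is at least $M\sqrt{KL}/200\ge\sqrt{KST}/700$.

Which of the two pairs is used in a round is chosen independently of the pairs themselves. This gives the claim on popularity. ∎

### C.2 Proof of Theorem 1

Choose $a$ with $\kappa_1(a)=\kappa_1$. For $\eta=1$, the constraints in (1) read $x(U_s(a))\ge1$. By linear programming duality, there is a random state $s'$ with $a_{s'}^*\ne a$ such that

$$\Pr[b\in U_{s'}(a)]\le1/\kappa_1\quad\text{for every arm } b.$$

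Let $s$ have top arm $a$, and let $\mu$ equal $1/2$ at $a$ and $1/4$ elsewhere. Let $\lambda$ equal $3/4$ at $a_{s'}^*$, $1/2$ on $V_{s'}(a)\cup\{a\}$, and $1/4$ elsewhere. Both pairs are admissible, the second by transitivity.

The mean of $a$ does not change. Any other arm has $\delta_\mu=1/4$ and changes by at most $1/2$, with probability at most $1/\kappa_1$. Every arm except $a_{s'}^*$ has $\delta_\lambda\ge1/4$. So this is a $\kappa_1$-trap. Since $\kappa_1\le q$, Lemma 3 gives $\mathcal R_1\ge\sqrt{\kappa_1ST}/700$ whenever $T\ge qS$.

It remains to show that $\mathcal R_1\ge\min\{T,qS\}/28$, which follows from the standard argument of Auer et al. (2002). Split the first $\min\{T,qS\}$ rounds into at most $S$ periods of length at most $q$. In each, independently choose a state whose top arm is uniform on $\mathcal A_0$. Give that arm mean $1/2$ and all others mean $1/4$. Keep the last pair until round $T$.

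Within a period, compare with the reference model in which all means are $1/4$. The average relative entropy is at most $\mathrm{kl}(1/4,1/2)\le1/4$. The expected fraction of rounds spent on the best arm is therefore at most $1/q+\sqrt{1/8}<6/7$. So the regret is at least $1/28$ per round. ∎

### C.3 Proof of Theorem 3(b)

Let $\bar m$ be the largest power of two that is at most $m/2$. Let $\bar w$ be the largest power of two that is at most $\min\{w,\bar m\}$. Then $\bar m>m/4$, $\bar w\ge w/4$ and $1/\bar m\le\rho$.

**The orders.** Take powers of two $p,r$ with $\bar w\le r\le p$ and $pr=\bar m\bar w$, to be specified below. Let $F$ be the field with $p$ elements. Let $\varphi:F\to W$ be an $\mathbb F_2$-linear map onto a space with $r$ elements. Take a nonempty $X\subseteq F$ with $|X|\le p/\bar w$.

The elements of $X\times W$ are arms, which we call *points*. For $\alpha\in F$ and $\beta\in W$ define the *line*

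$$B_{\alpha,\beta}=\{(x,\varphi(\alpha x)+\beta):x\in X\}.$$

For fixed $\alpha$, the lines partition the points. Divide $W$ into parts of size $\bar w$, and add one *extra arm* $z_{\alpha,D}$ for each $\alpha\in F$ and each part $D$. There are $\bar m$ extra arms and at most $\bar m$ points.

Each arm is the top of one state:

- The state of a point $a$ is a total order: first $a$, then the other points, then the extra arms.
- The state of $z_{\alpha,D}$ puts that arm first. Below it are the $\bar w$ lines $B_{\alpha,\beta}$ with $\beta\in D$, as mutually incomparable chains. Below all of these is one chain, listing the remaining points and then the remaining extra arms.

This gives at most $m$ orders, each of width at most $w$.

**The trap.** Fix a point $a=(x,y)$ and draw $\alpha$ uniformly from $F$. Let $B_{\alpha,\beta}$ be the line through $a$, and let $D$ be the part containing $\beta$. Take $s$ and $s'$ to be the states of $a$ and $z_{\alpha,D}$, with these means:

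| | $z_{\alpha,D}$ | $a$ | rest of $B_{\alpha,\beta}$ | other points | other extra arms |
|---|---|---|---|---|---|
| $\mu$ | $1/4$ | $1/2$ | $1/2-\Delta$ | $1/2-\Delta$ | $1/4$ |
| $\lambda$ | $3/4$ | $1/2$ | $1/2$ | $1/2-\Delta$ | $1/4$ |

The vector $\mu$ does not depend on $\alpha$. Both pairs are admissible, and the second condition in (8) holds.

For the first condition, the mean of $a$ does not change. An extra arm has $\delta_\mu=1/4$ and changes by $1/2$ with probability at most $1/p$. A point $(x',y')\ne a$ has $\delta_\mu=\Delta$, and it changes by $\Delta$ exactly when

$$\varphi(\alpha(x'-x))=y'-y.$$

This has probability $0$ if $x'=x$, and $1/r$ otherwise. We therefore have a $p$-trap provided that $|X|=1$ or $r\ge\Delta p$.

Choose $a$ uniformly among the points. Then $z_{\alpha,D}$ is uniform among the extra arms.

**Case 1: $mw\rho\le\sqrt{mw/\Delta}$.** Let $p$ be the largest power of two that is at most $\min\{\bar m,\sqrt{\bar m\bar w/\Delta}\}$. Put $r=\bar m\bar w/p$ and $|X|=p/\bar w$.

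The two upper bounds on $p$ give $r\ge\bar w$ and $r\ge\Delta p$. Also $p\ge\sqrt{\bar m\bar w}$, because either $p=\bar m$ or $p>\frac12\sqrt{\bar m\bar w/\Delta}$, and $\Delta\le1/4$. Hence $r\le p$, and the construction applies.

There are exactly $\bar m$ points, so in the population of Lemma 3 every arm has popularity at most $1/\bar m\le\rho$. Finally,

$$p\ge\tfrac18\min\{m,\sqrt{mw/\Delta}\}\ge K^*/16.$$

Since $T\ge pS$, the regret is at least $c\sqrt{K^*ST}$.

**Case 2: $mw\rho>\sqrt{mw/\Delta}$.** Take $p=\bar m$, $r=\bar w$ and $|X|=1$, so that there are $\bar w$ points. Put $\theta=\min\{1,\bar w\rho\}$ and $T'=\lfloor\theta T\rfloor$.

In this case $w\rho>2/\sqrt m$, so $\theta\ge1/(2\sqrt m)$. The assumption $T\ge m^{3/2}S$ then gives $T'\ge\bar mS$. Apply Lemma 3 to the first $T'$ rounds, with $S-1$ segments. Fill the remaining rounds with the state of one uniformly chosen extra arm, with any admissible means.

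Each point has popularity at most $\theta/\bar w\le\rho$, and each extra arm has popularity at most $1/\bar m\le\rho$. Since $K^*\le2m\min\{1,w\rho\}\le32\,\bar m\theta$, the regret is at least

$$\frac{\sqrt{\bar m(S-1)T'}}{700}\ge c\sqrt{K^*ST}.\qquad∎$$
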